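\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\grad}{\boldsymbol{\nabla}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Convergence Proof for\\ Safeguarded Accelerated Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Goujon, Neumayer, and Unser for safeguarded accelerated gradient descent on weakly convex objectives.
It rests on the observation that the safeguard prevents the momentum from cancelling the gradient.
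As a result, the gradient at an iterate is controlled by the single step that leaves it, just as in plain gradient descent.
Under the Kurdyka-\L{}ojasiewicz property, the length of the trajectory is then bounded by a telescoping sum, and no abstract convergence theorem is needed.
For the spline-based objectives that motivated the algorithm, the same estimate yields linear convergence without the assumption that the iterates are bounded.
\end{abstract}

\section{Introduction}\label{sec:Intro}
The variational approach to a linear inverse problem recovers an image $\vec x\in\R^d$ from noisy data $\vec y\approx\mat H\vec x$ by minimizing an objective of the form
\begin{equation}\label{eq:Objective}
    \J(\vec x)=\frac12\|\mat H\vec x-\vec y\|^2+\lambda R(\vec x),\qquad \lambda>0.
\end{equation}
Goujon, Neumayer, and Unser \cite{GNU} learn a $1$-weakly convex ridge regularizer $R(\vec x)=\sum_j\psi_j(\vec w_j^T\vec x)$ whose profiles $\psi_j$ are quadratic splines.
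To minimize the possibly non-convex $\J$, they equip accelerated gradient descent (AGD) \cite{Nesterov} with a safeguard that triggers a restart in the spirit of \cite{OC}.
Their main theorem \cite[Theorem~4.3]{GNU} concerns any lower-bounded, weakly convex objective with Lipschitz gradient and the Kurdyka-\L{}ojasiewicz (KL) property.
It states that the iterates, if bounded, have finite length and converge to a critical point.
Our purpose is to simplify the proof of this result.

\subsection{The Kurdyka-\L{}ojasiewicz Framework for Descent Methods}
Finite-length results go back to the work of \L{}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur} on gradient flows, see \cite[Section~4.4]{MN} for a recent overview of the KL property.
For a sequence $(\vec z_k)$ with step lengths $\Delta_k=\|\vec z_{k+1}-\vec z_k\|$, one combines a decrease of the objective of order $\Delta_k^2$ with a bound on $\|\grad\J(\vec z_k)\|$.
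The amount of work depends on which steps enter this bound.

\paragraph{Control by the Outgoing Step}
The easiest case is $\|\grad\J(\vec z_k)\|\leq b\Delta_k$, which holds for plain gradient descent.
It leads to the strong descent conditions of Absil, Mahony, and Andrews \cite{AMA}, who showed that the argument of \L{}ojasiewicz then carries over to sequences.

\paragraph{Control by the Incoming Step}
Proximal methods satisfy $\|\grad\J(\vec z_k)\|\leq b\Delta_{k-1}$ instead \cite{ABS}.
The KL inequality now only bounds the ratio $\Delta_k^2/\Delta_{k-1}$, from which the length has to be extracted.
In addition, the iterates must be kept where the KL inequality applies.
This is done either by induction \cite{ABS} or by making the inequality uniform over the set of cluster points \cite{BST}.

\paragraph{Control by Both Steps}
For inertial methods, Ochs, Chen, Brox, and Pock \cite{iPiano} allow a bound by $b(\Delta_{k-1}+\Delta_k)$.
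They work with pairs of iterates and turn the KL inequality into a recursion for $\Delta_k$ with the inequality of arithmetic and geometric means.
A joint induction then controls the partial lengths and the position of the iterates relative to two nested balls \cite[Lemma~3.5, Corollary~3.6, and Theorem~3.7]{iPiano}.
Later analyses of momentum methods also work with pairs of iterates \cite{Laszlo,JLL}.

\subsection{Existing Guarantees for Restarted Schemes}
The only earlier proof of \cite[Theorem~4.3]{GNU} that we know of is the original one.
It belongs to the third category: it verifies the hypotheses of \cite[Theorem~3.7]{iPiano} and leaves the convergence argument to that result.
The inequality tested by the safeguard is used there only to decrease the objective.
For the classical gradient restart of \cite{OC}, which is a different test, linear convergence is known for strongly convex objectives \cite{BCLS}.

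\subsection{Outline and Main Contributions}
We show that safeguarded AGD belongs to the first category, despite its momentum.
After fixing the setting in Section~\ref{sec:Setting}, we obtain the following results.
\begin{itemize}
    \item \textbf{Convergence:} In Section~\ref{sec:Convergence}, we use the safeguard a second time to bound the gradient by the outgoing step (Lemma~\ref{lm:OneStep}).
    This is the new ingredient, and it costs one inner product.
    The full theorem (Theorem~\ref{thm:Main}) then follows from a compact form of the classical argument of \cite{Loj,AMA}, which we write out completely.
    \item \textbf{Spline-based objectives:} In Section~\ref{sec:Splines}, we deduce from the same lemma that the iterates converge linearly whenever the spline-based objective \eqref{eq:Objective} is bounded from below (Theorem~\ref{thm:Linear}).
    This requires neither bounded iterates nor semi-algebraic geometry.
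\end{itemize}
Section~\ref{sec:Conclusion} contains closing comments.

\section{Weakly Convex Objectives}\label{sec:Setting}
As in \cite{GNU}, we fix $L,\lambda>0$ and a differentiable function $\J\colon\R^d\to\R$ that has an $L$-Lipschitz gradient and is \emph{$\lambda$-weakly convex}, meaning that $\J+\frac\lambda2\|\cdot\|^2$ is convex.
The norm is the Euclidean one, and $\J$ need not be of the form \eqref{eq:Objective}.
For all $\vec x,\vec z\in\R^d$, we have that
\begin{equation}\label{eq:Taylor}
    -\frac\lambda2\|\vec x-\vec z\|^2\leq\J(\vec x)-\J(\vec z)-\grad\J(\vec z)^T(\vec x-\vec z)\leq\frac L2\|\vec x-\vec z\|^2.
\end{equation}
The lower bound says that $\J+\frac\lambda2\|\cdot\|^2$ lies above its tangent planes.
The upper bound follows by integrating $\grad\J$ along the segment from $\vec z$ to $\vec x$.

We use the standard notion of KL property \cite{ABS,iPiano}, which takes the following form for a continuously differentiable function.
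\begin{definition}\label{def:KL}
The function $\J$ has the \emph{KL property at} $\hat{\vec z}$ if there are $\varepsilon,\eta>0$ and a continuous concave function $\varphi\colon[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such that
\begin{equation}\label{eq:KL}
    \varphi'\bigl(\J(\vec z)-\J(\hat{\vec z})\bigr)\,\|\grad\J(\vec z)\|\geq1
\end{equation}
whenever $\|\vec z-\hat{\vec z}\|<\varepsilon$ and $0<\J(\vec z)-\J(\hat{\vec z})<\eta$.
It has the \emph{KL property} if this holds at every $\hat{\vec z}\in\R^d$.
\end{definition}

\section{Convergence of Safeguarded Accelerated Gradient Descent}\label{sec:Convergence}
In this section, we recall the algorithm, establish the one-step estimates, and prove the theorem.

\subsection{Safeguarded Iteration}
Algorithm~\ref{alg:AGD} is \cite[Algorithm~1]{GNU} without its stopping criterion.
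An extrapolated point $\vec z_k$ is accepted only if it satisfies the safeguard
\begin{equation}\label{eq:Safeguard}
    \grad\J(\vec z_k)^T(\vec z_k-\vec z_{k-1})\leq-\frac{a\lambda}{2}\|\vec z_k-\vec z_{k-1}\|^2.
\end{equation}

\begin{algorithm}[ht]
\caption{Safeguarded AGD of \cite{GNU}}\label{alg:AGD}
\begin{algorithmic}
    \State \textbf{Input:} $\vec x_0\in\R^d$, $a>1$
    \State Set $t_0=t_1=1$ and $\vec z_0=\vec x_1=\vec x_0$
    \For{$k=1,2,\ldots$}
        \State $\beta_k=(t_{k-1}-1)/t_k$
        \State $\vec z_k=\vec x_k+\beta_k(\vec x_k-\vec x_{k-1})$
        \If{\eqref{eq:Safeguard} fails}
            \State $\vec z_k=\vec x_k$ and $t_k=1$ \Comment{restart}
        \EndIf
        \State $\vec x_{k+1}=\vec z_k-\frac1L\grad\J(\vec z_k)$
        \State $t_{k+1}=\frac12\bigl(1+\sqrt{1+4t_k^2}\bigr)$
    \EndFor
\end{algorithmic}
\end{algorithm}

We need only two facts about the momentum parameters, both of which can be read off the updates.
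First, $0\leq\beta_k\leq1$.
Second, $\beta_{k+1}=0$ if $k=1$ or if iteration $k$ restarts, since $t_k=1$ in both cases.

\subsection{One-Step Estimates}
From now on, we write $\vec g_k=\grad\J(\vec z_k)$ and $\Delta_k=\|\vec z_{k+1}-\vec z_k\|$.
The first estimate below and its proof are due to \cite{GNU}.
The second one replaces the two-step bound used there.

\begin{lemma}\label{lm:OneStep}
Let $c=\frac12\min(L,(a-1)\lambda)$ and $b=L\bigl(1+\frac{4L}{a\lambda}\bigr)$.
Then, for every $k\geq1$,
\begin{align}
    \J(\vec z_k)-\J(\vec z_{k+1})&\geq c\Delta_k^2,\label{eq:Decrease}\\
    \|\vec g_k\|&\leq b\Delta_k.\label{eq:Gradient}
\end{align}
\end{lemma}
\begin{proof}
If $\vec z_{k+1}=\vec x_{k+1}$, then $\vec g_k=-L(\vec z_{k+1}-\vec z_k)$.
This gives \eqref{eq:Gradient} and, with the upper bound in \eqref{eq:Taylor}, also \eqref{eq:Decrease}.

Otherwise, iteration $k+1$ does not restart and $\beta_{k+1}\neq0$.
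Hence, $k\geq2$ and the safeguard \eqref{eq:Safeguard} holds at both $k+1$ and $k$.
The lower bound in \eqref{eq:Taylor} and the safeguard at $k+1$ give \eqref{eq:Decrease}, because
\[
    \J(\vec z_k)-\J(\vec z_{k+1})\geq-\vec g_{k+1}^T(\vec z_{k+1}-\vec z_k)-\frac\lambda2\Delta_k^2\geq\frac{(a-1)\lambda}{2}\Delta_k^2.
\]
For \eqref{eq:Gradient}, let $\vec p=\vec z_k-\vec z_{k-1}$ and $\vec v=\vec x_{k+1}-\vec x_k$, so that
\begin{equation}\label{eq:Step}
    \vec z_{k+1}-\vec z_k=-\frac1L\vec g_k+\beta_{k+1}\vec v.
\end{equation}
Since $\|\vec v-\vec p\|=\frac1L\|\vec g_k-\vec g_{k-1}\|\leq\|\vec p\|$, we have that $\vec v^T\vec p\geq0$ and $\|\vec v\|\leq2\|\vec p\|$.
We take the inner product of \eqref{eq:Step} with $\vec p$ and use the safeguard at $k$ to get
\begin{equation}\label{eq:Key}
    \Delta_k\|\vec p\|\geq(\vec z_{k+1}-\vec z_k)^T\vec p\geq-\frac1L\vec g_k^T\vec p\geq\frac{a\lambda}{2L}\|\vec p\|^2.
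\end{equation}
Thus, $\|\vec p\|\leq\frac{2L}{a\lambda}\Delta_k$, and \eqref{eq:Step} yields $\|\vec g_k\|\leq L(\Delta_k+2\|\vec p\|)\leq b\Delta_k$.
\end{proof}

\begin{remark}
The obstacle to \eqref{eq:Gradient} for a general momentum method is that the two terms in \eqref{eq:Step} may cancel.
Here, both have a nonnegative component along the previous step $\vec p$.
For the momentum term, this is due to the stepsize $1/L$.
For the gradient term, it is exactly what the safeguard tests, with a margin.
\end{remark}

\subsection{Finite Length and Convergence}
We can now prove \cite[Theorem~4.3]{GNU} from the definition of the KL property.

\begin{theorem}\label{thm:Main}
Let $\J$ have the KL property and be bounded from below, and suppose that the iterates $(\vec z_k)$ of Algorithm~\ref{alg:AGD} are bounded.
Then
\begin{equation}\label{eq:Length}
    \sum_k\|\vec z_{k+1}-\vec z_k\|<\infty,
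\end{equation}
and $(\vec z_k)$ converges to a critical point of $\J$.
\end{theorem}
\begin{proof}
Let $\hat{\vec z}$ be a cluster point of $(\vec z_k)$, with $\varepsilon,\eta,\varphi$ as in Definition~\ref{def:KL}.
By \eqref{eq:Decrease} and the continuity of $\J$, the gaps $r_k=\J(\vec z_k)-\J(\hat{\vec z})$ are non-increasing and tend to $0$.
We consider only indices so large that $r_k<\eta$, and set $u_k=\frac bc\varphi(r_k)$.
Then $u_k\geq0$ and $u_k\to0$.
We claim that
\begin{equation}\label{eq:Telescope}
    \Delta_k\leq u_k-u_{k+1}\qquad\text{whenever }\|\vec z_k-\hat{\vec z}\|<\varepsilon.
\end{equation}
If $\Delta_k=0$, both sides vanish.
Otherwise, $r_k>r_{k+1}\geq0$, and we apply in turn the concavity of $\varphi$, \eqref{eq:Decrease}, \eqref{eq:Gradient}, and \eqref{eq:KL} to obtain
\[
    u_k-u_{k+1}\geq\frac bc\varphi'(r_k)(r_k-r_{k+1})\geq b\varphi'(r_k)\Delta_k^2\geq\varphi'(r_k)\|\vec g_k\|\Delta_k\geq\Delta_k.
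\]

Now, let $E_k=\|\vec z_k-\hat{\vec z}\|+u_k$.
As $\hat{\vec z}$ is a cluster point, $E_n<\varepsilon$ for some $n$.
By \eqref{eq:Telescope} and the triangle inequality, $E_k<\varepsilon$ implies that $E_{k+1}\leq E_k$.
Hence, $E_k<\varepsilon$ for all $k\geq n$, and the summation of \eqref{eq:Telescope} gives $\sum_{k\geq n}\Delta_k\leq u_n$.
This proves \eqref{eq:Length}.
In particular, $(\vec z_k)$ converges, necessarily to $\hat{\vec z}$, and \eqref{eq:Gradient} shows that $\grad\J(\hat{\vec z})=\lim_k\vec g_k=\vec 0$.
\end{proof}

\begin{remark}
The proof only uses one cluster point at which $\J$ has the KL property.
Moreover, the points $\vec x_{k+1}=\vec z_k-\vec g_k/L$ returned by the algorithm converge to the same limit.
\end{remark}

\begin{remark}
The estimate \eqref{eq:Telescope} is the discrete \L{}ojasiewicz estimate of \cite{AMA}, written for a general $\varphi$.
It can also be read as a local form of the condition of Caristi \cite{Caristi}.
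Because it bounds the step that leaves $\vec z_k$ and involves no other step, it confines the iterates and bounds their length at the same time.
This is why the pairs of iterates, the recursion, and the nested balls of \cite{iPiano} are not needed, and neither is the uniformized inequality of \cite{BST}.
\end{remark}

\section{Extension for Spline-Based Objectives}\label{sec:Splines}
The application of Theorem~\ref{thm:Main} to \eqref{eq:Objective} in \cite{GNU} involves two further ingredients.
The KL property is imported from semi-algebraic geometry.
The boundedness of the iterates is either assumed or enforced by an additional term $\kappa\|\vec x\|^2$, which was observed to be unnecessary in practice \cite[Remark~4.4]{GNU}.
With Lemma~\ref{lm:OneStep}, linear algebra replaces both ingredients.

\begin{definition}
The function $\J$ is \emph{piecewise quadratic} if there is a finite set $Q$ of polynomials of degree at most $2$ such that, for each $\vec z\in\R^d$, some $q\in Q$ satisfies $q(\vec z)=\J(\vec z)$ and $\grad q(\vec z)=\grad\J(\vec z)$.
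\end{definition}

The objective \eqref{eq:Objective} of \cite{GNU} is of this type.
Indeed, each of its finitely many profiles $\psi_j$ is continuously differentiable and consists of finitely many polynomial pieces of degree at most $2$.
Every choice of one piece per profile gives an element of $Q$.

It is well known that such a structure leads to linear rates, either through the error bounds of Luo and Tseng \cite{LT} or through the KL exponent $1/2$ \cite{LP}.
The following proof is a direct version of this principle, and its last step is the argument of Polyak \cite{Polyak}.

\begin{theorem}\label{thm:Linear}
In the setting of Section~\ref{sec:Setting}, let $\J$ be piecewise quadratic and bounded from below.
Then, for every $\vec x_0$, the iterates $(\vec z_k)$ of Algorithm~\ref{alg:AGD} satisfy \eqref{eq:Length} and converge to a critical point $\hat{\vec z}$ of $\J$.
Furthermore, $\|\vec z_k-\hat{\vec z}\|=O(\theta^k)$ for some $\theta\in(0,1)$.
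\end{theorem}
\begin{proof}
By Lemma~\ref{lm:OneStep}, the values $\J(\vec z_k)$ decrease to a finite limit $\J^*$, so that $\Delta_k\to0$ and $\vec g_k\to\vec 0$.
Let $r_k=\J(\vec z_k)-\J^*$, and choose $q_k\in Q$ that has the same value and gradient as $\J$ at $\vec z_k$.

Consider a polynomial $q$, with Hessian $\mat A$, that equals $q_k$ for infinitely many $k$.
The range of the affine map $\grad q$ is closed and contains a subsequence of $(\vec g_k)$.
Hence, $\grad q(\vec w)=\vec 0$ for some $\vec w$, and $\grad q(\vec z)=\mat A(\vec z-\vec w)$.
Since the pseudoinverse satisfies $\mat A\mat A^\dagger\mat A=\mat A$, it holds whenever $q_k=q$ that
\[
    \J(\vec z_k)-q(\vec w)=\frac12(\vec z_k-\vec w)^T\mat A(\vec z_k-\vec w)=\frac12\vec g_k^T\mat A^\dagger\vec g_k.
\]
The limit along these indices shows that $q(\vec w)=\J^*$, so that the left-hand side is $r_k$.

As $Q$ is finite, this covers all sufficiently large $k$.
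Thus, there is a constant $K>c/b^2$ such that, for these $k$,
\[
    r_k\leq K\|\vec g_k\|^2\leq Kb^2\Delta_k^2\leq\frac{Kb^2}{c}(r_k-r_{k+1}).
\]
This means that $r_{k+1}\leq\theta^2r_k$ with $\theta=\sqrt{1-c/(Kb^2)}$.
Therefore, $\Delta_k\leq\sqrt{r_k/c}=O(\theta^k)$, and summation gives \eqref{eq:Length}, the convergence, and the rate.
The limit is critical because $\vec g_k\to\vec 0$.
\end{proof}

\begin{remark}
The objective \eqref{eq:Objective} is bounded from below as soon as the profiles $\psi_j$ are, for any $\mat H$.
The rate in Theorem~\ref{thm:Linear} is asymptotic, and we do not claim that it improves on that of plain gradient descent.
\end{remark}

\section{Conclusion}\label{sec:Conclusion}
The safeguard of Goujon, Neumayer, and Unser has two effects.
It makes the step that arrives at an iterate decrease the objective, and it keeps the step that leaves this iterate from being short compared with the gradient.
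Once the second effect is taken into account, their convergence theorem follows from the same telescoping sum as for plain gradient descent.
For lower-bounded spline-based objectives, the iterates are moreover automatically bounded and converge linearly.
Our estimates only show that the momentum does not obstruct convergence.
It would be interesting to quantify the speedup that it provides.

\end{document}
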